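# Learning the Whole Reward Cone from Noisy Preferences: Optimal Screening of Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based multi-objective reinforcement learning, a *reward cone* collects the acceptable trade-offs between $d$ objectives. Finding one direction of the cone takes on the order of $\epsilon^{-2}$ comparisons. We ask what it costs to find all of it, when each annotator holds one random direction and answers by the Bradley–Terry rule. For every fixed $d\ge3$, we prove that the minimax expected number of comparisons for two-sided error $\epsilon$ and confidence $1-\delta$ is
$$
\Theta\Big(\epsilon^{-(d-1)}\log\tfrac1\delta+\epsilon^{-(d+2)/2}\log\tfrac1{\epsilon\delta}\Big).
$$
There is a phase transition at four objectives. With three, smooth cones are the hardest. With five or more, corners are the hardest, and a noisy binary answer is worth as much, up to a constant, as an annotator's exact weight vector. The optimal algorithm dismisses most annotators after a few questions. Without such screening the cost is $\Theta(\epsilon^{-(d+1)}\log(1/\delta))$. We also determine the exponent when each annotator can be interviewed at most $r$ times, for every $r$.

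## 1 Introduction

Cherukuri and Lala [1] propose to estimate a cone $\mathcal C$ of preference directions from noisy comparisons, and then to trace a Pareto front by optimizing over the estimate $\hat{\mathcal C}$. They state a sample bound $O(d\log(1/\delta)/\epsilon^2)$ for the criterion
$$
\sup_{\mathbf w\in\hat{\mathcal C}}\ \inf_{\mathbf w'\in\mathcal C}\angle(\mathbf w,\mathbf w')\le\epsilon .
$$
This criterion is one-sided, and a single ray inside $\mathcal C$ meets it. If the cone represents the values of a population, the reverse inclusion matters as much, since it says that nobody's preferences were left out.

We therefore ask: **how many comparisons are needed to recover the entire cone, and how should they be divided among annotators?**

The learner chooses the questions, but cannot choose the preferences of the next annotator. Those near the boundary of the cone are rare, and recognizing them takes comparisons. A corner is expensive because few annotators lie near it. A smooth boundary is expensive because it has many separate pieces to locate. We show that these two extremes determine the minimax cost.

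## Contributions

- We determine the comparison complexity of two-sided cone recovery up to constant factors, including the logarithms and the dependence on $\delta$ (Theorems 6.1 and 6.2).
- We determine its exponent for every limit on the number of interviews per annotator. No fixed limit attains the unrestricted exponent (Theorem 6.3).
- We give one algorithm that attains all these bounds using only $d$ fixed pairs of policies. Its estimate also gives a two-sided guarantee for the Pareto front (Proposition 5.1).

## 2 Related Work

### 2.1 Preference Learning with Multiple Objectives

The reward cone and the feedback model come from [1]. There, one weight vector generates the comparisons, whereas we give each annotator their own. Shao et al. [2] elicit the weights of a single user, and Ararat and Tekin [3] identify Pareto sets under a known cone. Aiyer and Shao [4] determine how many repeated comparisons per user are needed to rank alternatives by *average* utility. Our target is the support of the population.

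### 2.2 Infinite-Armed Bandits

The closest earlier work is that of Wang, Baharav, Han, Jiao and Tse [5], following Carpentier and Valko [6]. They estimate the endpoint of a scalar distribution whose samples can be remeasured with noise. If the mass within $t$ of the endpoint is of order $t^\beta$, the cost has exponent $\beta+2$ offline and $\max\{\beta,2\}$ online. With $\beta=d-1$, this predicts our exponents $d+1$ and $d-1$ for locating *one* supporting hyperplane at a corner. We borrow their successive elimination scheme and their coupling method for lower bounds.

Our problem is to locate all supporting hyperplanes together. One scalar search for each facet of an approximating polytope [7] would suggest the exponent $(3d-4)/2$, which we show is optimal only for $d=3$. For $d\ge5$, all hyperplanes together cost only a constant factor more than the hardest one.

The factor $\log(1/\epsilon)$ in our lower bound arises as in the noisy recovery of many bits [8]. Exponents built from geometric sums are familiar from batched bandits [9].

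### 2.3 Estimation and Approximation of Convex Bodies

The convex hull of $N$ exact samples in dimension $d-1$ has Hausdorff error $O((\log N/N)^{1/(d-1)})$ [10]. Measuring every annotator accurately and taking the hull therefore costs $\tilde O(\epsilon^{-(d+1)})$. With one Gaussian measurement per point, the error decays only polylogarithmically [11].

Our upper bound uses an idea of Arya, Arya, da Fonseca and Mount [12]: a convex body has few essentially different caps of small volume. Lemma A.3 is a version of their bound, proved here in the form we need.

## 3 Preliminaries

### 3.1 Reward Cones

A policy $\pi$ in a multi-objective MDP has a vector return $\mathbf V^\pi\in\mathbb R^d$. Throughout, $d\ge3$ and $n=d-1$. We parametrize normalized weights by
$$
\Sigma=\Big\{x\in\mathbb R_+^n:\sum_ix_i\le1\Big\},\qquad \mathbf w(x)=\Big(x,\,1-\sum_ix_i\Big).
$$
A reward cone is $\mathcal C=\{\lambda\mathbf w(x):\lambda>0,\ x\in K\}$ for a convex body $K\subseteq\Sigma$. Radial projection from the simplex to the sphere is bi-Lipschitz. Hence the two-sided angular distance between cones is equivalent to the Hausdorff distance $d_H$ between their sections $K$.

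### 3.2 Caps

Write $\mathbb B$ for the unit ball of $\mathbb R^n$ and $|\cdot|$ for volume. The support function, depth and caps of a convex body $Q$ are
$$
h_Q(u)=\max_{x\in Q}u\cdot x,\qquad g_u(x)=h_Q(u)-u\cdot x,\qquad D_Q(u,t)=\{x\in Q:g_u(x)\le t\}.
$$
Fix $0<\rho\le1/(8n)$. A convex body in $\Sigma$ is *fat* if it contains a ball of radius $\rho$.

## 4 Problem Formulation

### Preference Feedback Model

Annotators $a=1,2,\dots$ have hidden positions $x_a$, drawn independently from an unknown law $\mu$. At each step the learner selects an annotator, old or new, and two policies with known return difference $\Delta=\mathbf V^\pi-\mathbf V^{\pi'}$. Given the positions and the past, the annotator prefers $\pi$ with probability
$$
\sigma\big(\eta\,\mathbf w(x_a)^\top\Delta\big),\qquad \sigma(z)=1/(1+e^{-z}),\quad \eta>0 .
$$

### Assumptions

- **(A1)** The support $K$ of $\mu$ is a fat convex body.
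- **(A2)** On $K$, the law $\mu$ has a density between $1/(\kappa|K|)$ and $\kappa/|K|$, for a fixed $\kappa>1$.
- **(A3)** All available differences satisfy $\|\Delta\|\le B$. They include $d$ linearly independent *reference* differences.

For a suitable $\kappa=\kappa(d)$, (A2) covers directions drawn uniformly from $\mathcal C\cap S^{d-1}$. The parameters $d,\rho,\kappa,\eta,B$ and the reference differences are known. Positive constants $c,C,\epsilon_0$ depend only on them, and on $r$ where it appears. In the theorems, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/4$.

### Learning Objective

A learner stops after $T$ comparisons and returns $\hat K$. It is *correct* if $\mathbb P_\mu(d_H(\hat K,K)\le\epsilon)\ge1-\delta$ for every $\mu$ satisfying (A1) and (A2). Define
$$
\mathsf T(\epsilon,\delta)=\inf_{\text{correct learners}}\ \sup_\mu\ \mathbb E_\mu T .
$$
A *session* is a run of comparisons with one annotator whose length is fixed when it starts. That length may depend on all earlier data, and the questions within a session may be adaptive. Let $\mathsf T_r(\epsilon,\delta)$ be the same infimum over learners that hold at most $r$ sessions with each annotator.

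## 5 Identifiability of the Pareto Front

The distance of a policy from the front of the cone is measured by
$$
\operatorname{gap}_K(\pi)=\min_{x\in K}\max_{\pi'}\ \mathbf w(x)^\top(\mathbf V^{\pi'}-\mathbf V^\pi).
$$
It vanishes exactly when $\pi$ is optimal for some direction in $\mathcal C$. Learning these gaps for all tasks is equivalent to learning $K$.

**Proposition 5.1 (Cone and front).** *For convex bodies $K,K'\subseteq\Sigma$,*
$$
\frac{B}{1+\sqrt d}\,d_H(K,K')\le\sup\big|\operatorname{gap}_K(\pi)-\operatorname{gap}_{K'}(\pi)\big|\le\sqrt d\,B\,d_H(K,K').
$$
*The supremum is over all policies of all MDPs whose return differences have norm at most $B$.*

In particular, suppose $K\subseteq\hat K\subseteq K+\epsilon\mathbb B$. Then the front of $\hat K$ contains every annotator's optimal policies, and each policy on it has true gap at most $\sqrt dB\epsilon$.

## 6 Sample Complexity of Cone Recovery

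### 6.1 Theoretical Guarantee

**Theorem 6.1 (Upper bound).** *Algorithm 1, with the dyadic schedule, returns a polytope with $K\subseteq\hat K\subseteq K+\epsilon\mathbb B$ with probability at least $1-\delta$. It satisfies*
$$
\mathbb E T\le C\Big(\epsilon^{-(d-1)}\log\tfrac1\delta+\epsilon^{-(d+2)/2}\log\tfrac1{\epsilon\delta}\Big).
$$

**Proof Sketch.**

1. **Localization.** An estimate with twice the target error locates every cap of depth $\epsilon$ and gives its volume up to a constant.
2. **Counting.** There are $O(2^k)$ essentially different caps of volume about $2^k\epsilon^n$. About $k+\log(1/\delta)$ annotators in each cap suffice for a union bound.
3. **Screening.** An annotator measured at resolution $s$ is kept only if they appear to be within $s$ of these caps. This has probability $O(\min\{s,\ 2^ks^n+4^k\epsilon s^{n-1}\})$.
4. **Summation.** The cost is dominated by $2^k\approx1$, which corresponds to corners, or by $2^k\approx\epsilon^{-(n-1)/2}$, which corresponds to smooth boundary.

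Full proofs of all results are in Appendix A.

### 6.2 Lower Bounds and Minimax Optimality

**Theorem 6.2 (Lower bound).** *Even if $\mu$ is known to be uniform on $K$,*
$$
\mathsf T(\epsilon,\delta)\ge c\Big(\epsilon^{-(d-1)}\log\tfrac1\delta+\epsilon^{-(d+2)/2}\log\tfrac1{\epsilon\delta}\Big).
$$
*The first term remains a lower bound if an annotator's first comparison reveals their position exactly.*

At constant confidence, the complexity is thus $\Theta(\epsilon^{-5/2}\log\frac1\epsilon)$ for $d=3$, $\Theta(\epsilon^{-3}\log\frac1\epsilon)$ for $d=4$, and $\Theta(\epsilon^{-(d-1)})$ for $d\ge5$.

### 6.3 Limited Numbers of Sessions

Put $S_r(z)=1+z+\dots+z^{r-1}$ and
$$
e_r=\max\Big\{d-1+\frac{2}{S_r((d-1)/2)},\ \ \frac d2+\frac2{S_r(1/2)}\Big\}.
$$

**Theorem 6.3 (Session hierarchy).** *We have $\mathsf T_1(\epsilon,\delta)=\Theta(\epsilon^{-(d+1)}\log\frac1\delta)$. For every fixed $r\ge2$,*
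$$
c\,\epsilon^{-e_r}\big(\log\tfrac1\epsilon\big)^{-(d-1)/2}\le\mathsf T_r(\epsilon,\delta)\le C\,\epsilon^{-e_r}\log\tfrac1\epsilon\,\log\tfrac1{\epsilon\delta}.
$$

| Exponent of $1/\epsilon$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | unlimited |
|---|---|---|---|---|---|
| $d=3$ | 4 | 3 | 8/3 | 77/30 | 5/2 |
| $d=4$ | 5 | 19/5 | 65/19 | 211/65 | 3 |
| $d=5$ | 6 | 14/3 | 30/7 | 62/15 | 4 |

## 7 Algorithm for Cone Recovery

To *measure* an annotator with $m$ repetitions, ask each reference comparison $m$ times. Clip the frequencies to $[\sigma(-\eta B),\sigma(\eta B)]$, apply $\sigma^{-1}$, and solve the resulting linear system for $\mathbf w$. Its first $n$ coordinates form the estimate $\hat x$.

A *schedule* for accuracy $\epsilon$ consists of resolutions $1=s_0\ge s_1\ge\dots\ge s_H=\epsilon$ and numbers $\ell_1,\dots,\ell_H\ge1$ with $\sum_j2^{-\ell_j}\le2$. For $\epsilon=2^{-J}$, the *dyadic schedule* is
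$$
H=J,\qquad s_j=2^{-j},\qquad \ell_j=1+\min\{j,J-j\}.
$$
Keeping $\ell_j$ small at both ends avoids extra logarithms. The constants $c_1,C_1,C_2$ below are fixed in Appendix A.3.

> **Procedure Refine$(P,\epsilon,\delta)$**, for a fat polytope $P$ and $\epsilon=2^{-J}$, $J\ge1$
>
> 1. Take a minimal $(\epsilon/4)$-net $U$ of the unit sphere in $\mathbb R^n$. Put $D(u)=D_P(u,4\epsilon)$ and $v_0=|2\rho\epsilon\mathbb B|$.
> 2. For $k\ge0$, put $U_k=\{u\in U:2^kv_0\le|D(u)|<2^{k+1}v_0\}$ and $A_k=\bigcup_{u\in U_k}D(u)$.
> 3. For each nonempty $U_k$, using a schedule that may depend on $k$:
>    - Put $b_k=\lceil C_2(k+\log\frac1\delta)\rceil$ and $p_k=c_12^k\epsilon^n$. Recruit $\lceil4b_k/p_k\rceil$ new annotators.
>    - For $j=1,\dots,H$, measure each remaining annotator afresh with $\lceil C_1\ell_js_j^{-2}\rceil$ repetitions, obtaining $\hat x^{(j)}$. Dismiss them if $\operatorname{dist}(\hat x^{(j)},A_k)>s_j$.
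>    - For $u\in U_k$, let $\hat h(u)$ be the $b_k$-th largest value of $u\cdot\hat x^{(H)}$ among the survivors, or $+\infty$ if there are too few.
> 4. Let $P'=\{x\in\Sigma:u\cdot x\le\hat h(u)+\epsilon/4\ \text{for all }u\in U\}$. Return $P'$ if it is fat, and $\Sigma$ otherwise.

> **Algorithm 1: Cone Recovery by Screening**
>
> Put $I=\lceil\log_2(1/\epsilon)\rceil$ and $P_0=\Sigma$. For $i=1,\dots,I$, let $P_i=\text{Refine}(P_{i-1},2^{-i},\delta2^{i-I-1})$. Return $P_I$.

**Proposition 7.1 (Convergence guarantee).** *Let $L=\log(1/\delta)$ and $\nu_k(s)=\min\{s,\ 2^ks^n+4^k\epsilon s^{n-1}\}$.*

*(i) If $K\subseteq P\subseteq K+3\epsilon\mathbb B$, then with probability at least $1-\delta$ the output of Refine lies between $K$ and $K+\epsilon\mathbb B$.*

*(ii) For every fat $P$, the expected number of comparisons made by Refine is at most*
$$
C\epsilon^{-n}\sum_{0\le k\le CJ}(k+L)\,2^{-k}\sum_{j=1}^H\ell_j\,s_j^{-2}\,\nu_k(s_{j-1}).\tag{1}
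$$

### Computational Complexity

The geometric steps compute volumes, distances and inradii of polytopes with $O(\epsilon^{-(n-1)})$ facets. For fixed $d$, the algorithm uses a number of real arithmetic operations polynomial in $1/\epsilon$ and $\log(1/\delta)$.

## 8 Conclusion and Future Work

Recovering a whole reward cone is a nonparametric problem, and its cost depends strongly on how comparisons are allocated. For $d\ge5$, screening removes the full factor $\epsilon^{-2}$ spent on measuring individuals. Open questions include the sharp dependence on $d$, the logarithmic factors in Theorem 6.3, and the optimal cost for an individual cone.

---

# Technical Appendix

## A Proofs

Besides standard concentration and information inequalities, we use John's theorem in this form: every convex body $D\subset\mathbb R^n$ lies in an ellipsoid of volume at most $n^n|D|$.

### A.1 Proof of Proposition 5.1

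We have $\|\mathbf w(x)-\mathbf w(x')\|\le\sqrt d\,\|x-x'\|$. The function minimized in the gap is therefore $\sqrt dB$-Lipschitz, which gives the upper bound.

For a unit vector $u$, take a one-state MDP whose two actions have returns $0$ and $b(\mathbf 1-(u,0))$, where $b=B/(1+\sqrt d)$. The scalarized difference is $b(1-u\cdot x)\ge0$, so the first action has gap $b(1-h_K(u))$. The lower bound follows from $d_H(K,K')=\sup_u|h_K(u)-h_{K'}(u)|$. ∎

### A.2 Measurement and Cap Lemmas

**Lemma A.1.** *A measurement with $m$ repetitions satisfies $\mathbb P(\|\hat x-x\|>t\mid x)\le2d\,e^{-c_0mt^2}$ for a constant $c_0>0$.*

*Proof.* The estimate is a Lipschitz function of the $d$ frequencies, and it equals $x$ at their means. Apply Hoeffding's inequality. ∎

**Lemma A.2.** *Let $Q$ be fat, $\|u\|=1$, $0<t\le2$ and $\lambda\ge1$. Then $|D_Q(u,\lambda t)|\le\lambda^n|D_Q(u,t)|$, and $D_Q(u,t)$ contains a ball of radius $\rho t/2$.*

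*Proof.* Choose $z\in Q$ with $g_u(z)=0$. Shrinking about $z$ by the factor $1/\lambda$ maps $D_Q(u,\lambda t)$ into $D_Q(u,t)$. Since $\operatorname{diam}Q\le2$, shrinking by $t/2$ maps all of $Q$ into $D_Q(u,t)$. ∎

It follows that the classes $U_k$ partition $U$. Nonempty classes have $2^k\le C\epsilon^{-n}$, and hence $k\le CJ$.

**Lemma A.3 (Few caps are small).** *Let $Q$ be fat and $0<t\le2$. Let $W$ be a set of unit vectors with $|D_Q(u,t)|\le\Phi t^n$ for all $u\in W$. Then $W$ contains at most $C\Phi$ representatives such that every $u\in W$ has a representative $u'$ with*
$$
\frac12\le\frac{g_u(x)+t}{g_{u'}(x)+t}\le2\qquad\text{for all }x\in Q.\tag{2}
$$

*Proof.* For $u\in W$, write $D=D_Q(u,t)$ and
$$
E_u=\{v\in\mathbb R^n:(v-u)\cdot(x-y)\le t/8\ \text{ for all }x,y\in D\}.
$$
Replacing $D$ by its enclosing ellipsoid and taking the polar gives $|E_u|\ge ct^n/|D|\ge c/\Phi$. Lemma A.2 gives $E_u\subseteq u+(8\rho)^{-1}\mathbb B$.

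Let $v\in E_u$, and let $z\in Q$ satisfy $g_u(z)=0$. For $x\in Q$, the point $z+\frac{t}{g_u(x)+t}(x-z)$ lies in $D$, so
$$
|(v-u)\cdot(x-z)|\le(g_u(x)+t)/8 .
$$
Therefore $0\le g_v(z)=\max_{x\in Q}[(v-u)\cdot(x-z)-g_u(x)]\le t/8$. Since $g_v(x)=g_v(z)+g_u(x)-(v-u)\cdot(x-z)$, the ratio $(g_v+t)/(g_u+t)$ lies in $[7/8,5/4]$ on $Q$.

Thus (2) holds whenever $E_u$ meets $E_{u'}$. Choose as representatives a maximal family whose sets $E_{u'}$ are disjoint. Comparing volumes shows that it has at most $C\Phi$ members. ∎

**Lemma A.4.** *For every fat $P$ and $s\ge\epsilon$, we have $\mu(A_k+s\mathbb B)\le C\nu_k(s)$.*

*Proof.* The density of $\mu$ is at most $C$. The set $A_k+s\mathbb B$ lies within distance $5s$ of $\partial P$. For $s\le1$ this neighborhood has volume at most $Cs$, because $P\subseteq\mathbb B$ is convex. For $s>1$, the bound $\mu(A_k+s\mathbb B)\le s$ is trivial.

For the other bound, apply Lemma A.3 to $P$ and $U_k$ with $t=4\epsilon$. It covers $A_k$ by at most $C2^k$ caps $D_P(u',12\epsilon)$. By Lemma A.2 and John's theorem, each of these lies in a box with sides $a_i\ge4\rho\epsilon$ and $\prod_ia_i\le C2^k\epsilon^n$. A product of $l\ge1$ distinct sides is then at most $C2^k\epsilon^l\le C2^k\epsilon s^{l-1}$. So the $s$-neighborhood of one cap has volume at most
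$$
\prod_i(a_i+2s)\le C(s^n+2^k\epsilon s^{n-1}).
$$
Summing over the caps completes the proof. ∎

### A.3 Proof of Proposition 7.1

**(i)** Put $\tau=\epsilon/16$. In this part, depths $g_u$ refer to $K$. The hypothesis on $P$ gives
$$
D_K(u,\tau)\subseteq D(u)\subseteq D_K(u,7\epsilon)+3\epsilon\mathbb B .
$$
The cap $D_K(u,7\epsilon)$ contains a ball of radius $\rho\epsilon/2$. Hence the last set lies in a translate of $(1+6/\rho)D_K(u,7\epsilon)$, and by Lemma A.2 all three volumes are comparable. We may therefore fix $c_1$ so that
$$
p_k\le\mu(D_K(u,\tau))\le Cp_k\qquad(u\in U_k).
$$

Apply Lemma A.3 to $K$ and $U_k$ with $t=\tau$, obtaining at most $C2^k$ representatives. For the analysis, generate all $H$ measurements for every annotator, including those dismissed. Write $e=\|\hat x^{(H)}-x\|$. Given a representative $u'$, call an annotator

- *good* if $g_{u'}(x)\le\tau$ and $\|\hat x^{(j)}-x\|\le s_j/16$ for all $j$;
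- *bad* if $e>(g_{u'}(x)+\tau)/2$.

For sufficiently large $C_1$, Lemmas A.1 and A.2 give
$$
\mathbb P(\text{good})\ge p_k\Big(1-2d\sum_je^{-c_0C_1\ell_j/256}\Big)\ge\frac{p_k}2,
$$
$$
\mathbb P(\text{bad})\le\sum_{l\ge1}Cl^np_k\,e^{-c_0C_1l^2/1024}\le\frac{p_k}8 .
$$
The second sum splits $K$ according to $(l-1)\tau\le g_{u'}(x)<l\tau$.

The expected number of good annotators is thus at least $2b_k$, and that of bad ones is at most $5b_k/8$. By Chernoff's bounds, with probability at least $1-2e^{-b_k/12}$ there are at least $b_k$ good annotators and fewer than $b_k$ bad ones. Choose $C_2$ so that the union bound over the representatives of class $k$ is at most $\delta2^{-k-1}$. All these events then hold together with probability at least $1-\delta$.

Assume they do, and let $u\in U_k$ have representative $u'$. A good annotator lies in $D(u')\subseteq A_k$ and survives every session. By (2), they have $g_u(x)\le3\tau$, so $u\cdot\hat x^{(H)}\ge h_K(u)-4\tau$. Conversely, $u\cdot\hat x^{(H)}>h_K(u)+4\tau$ forces $e>g_u(x)+4\tau$, which by (2) makes the annotator bad. Hence
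$$
|\hat h(u)-h_K(u)|\le\epsilon/4\qquad(u\in U).
$$

It follows that $K\subseteq P'$, so $P'$ is fat. Let $x\in P'$, let $v$ be a unit vector, and take $u\in U$ within $\epsilon/4$ of $v$. Since $\Sigma\subseteq\mathbb B$,
$$
v\cdot x\le u\cdot x+\epsilon/4\le h_K(u)+3\epsilon/4\le h_K(v)+\epsilon .
$$
Therefore $P'\subseteq K+\epsilon\mathbb B$.

**(ii)** Surviving session $j$ requires $\operatorname{dist}(x,A_k)\le s_j+\|\hat x^{(j)}-x\|$. Note that $\nu_k(\lambda s)\le\lambda^n\nu_k(s)$ for $\lambda\ge1$. By Lemmas A.1 and A.4, the survival probability is at most
$$
\sum_{l\ge0}\mu\big(A_k+(l+2)s_j\mathbb B\big)\,2d\,e^{-c_0C_1l^2}\le C\nu_k(s_j).
$$
Also $\nu_k(s_0)=1$. So session $j$ is reached with probability at most $C\nu_k(s_{j-1})$, and it costs at most $C\ell_js_j^{-2}$ comparisons. Class $k$ recruits at most $C(k+L)2^{-k}\epsilon^{-n}$ annotators, which gives (1). ∎

### A.4 Proof of Theorem 6.1

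Since $\operatorname{diam}\Sigma=\sqrt2<3/2$, the first call satisfies the hypothesis of Proposition 7.1(i). Each successful call supplies that hypothesis for the next. The failure probabilities sum to at most $\delta$, which proves correctness.

Now consider one call, with $\epsilon=2^{-J}$. For the dyadic schedule, $\nu_k(s_{j-1})\le2^n\nu_k(s_j)$. Moreover,
$$
2^{-k}\nu_k(s)\le\min\{2^{-k}s,\ s^n\}+\min\{2^{-k}s,\ 2^k\epsilon s^{n-1}\}.
$$
We bound the contributions of these two minima to (1).

*First minimum.* Splitting the sum at $k=j(n-1)$ gives
$$
\sum_k(k+L)\min\{2^{-k-j},2^{-jn}\}\le CLj^22^{-jn}.
$$
Since $\ell_j\le2j$, the contribution is at most $CL\epsilon^{-n}\sum_{j\le J}j^32^{-j(n-2)}$. For $n\ge3$ this is $O(L\epsilon^{-n})$. For $n=2$ it is $O(LJ^4\epsilon^{-2})=O(L\epsilon^{-5/2})$.

*Second minimum.* For $a,b>0$ we have $\sum_k\min\{2^{-k}a,2^kb\}\le4\sqrt{ab}$. Since $k\le CJ$, the contribution is at most
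$$
C(J+L)\,\epsilon^{-n+1/2}\sum_{j\le J}\ell_j\,2^{j(4-n)/2}.
$$
For $n\le3$, use $\ell_j\le1+J-j$ to obtain $O((J+L)\epsilon^{-(n+3)/2})$. For $n\ge4$, we obtain $O((J+L)J^2\epsilon^{-n+1/2})=O(L\epsilon^{-n})$.

Thus one call obeys the bound of the theorem for its own accuracy and confidence, whether or not earlier calls succeeded. The bound for call $I-l$ is at most $C(l+1)2^{-l}$ times the bound claimed for the whole algorithm. Summing over $l\ge0$ completes the proof. ∎

### A.5 Proof of Theorem 6.2

Fix a correct learner with finite expected cost. For any event $E$, data processing gives
$$
\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\tag{3}
$$
In particular, if two admissible supports are more than $2\epsilon$ apart, the laws of the transcripts have divergence at least $\frac14\log\frac1\delta$.

Let $T_a$ be the number of comparisons put to annotator $a$. For a region $R$, set
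$$
T_R=\sum_{a:\,x_a\in R}T_a,\qquad Z_R=\sum_{a:\,x_a\in R}\min\{1,\epsilon^2T_a\}.
$$
Call admissible laws $(\mu,\mu')$ an *$R$-pair* if their supports are more than $2\epsilon$ apart and $\mu'$ is the image of $\mu$ under a map $\Psi$ with $\|\Psi(x)-x\|\le C\epsilon\,\mathbf 1_R(x)$. The next lemma localizes the coupling argument of [5].

**Lemma A.5.** *For an $R$-pair, $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})\le C\epsilon^2\,\mathbb E_\mu T_R$ and $\mathbb E_\mu Z_R\ge c$.*

*Proof.* In both experiments, draw $x_a\sim\mu$. Let the answers follow $x_a$ in the first and $\Psi(x_a)$ in the second. Bernoulli laws with logits $z,z'$ have divergence at most $(z-z')^2/8$. In the chain rule for the joint law of positions and transcript, a comparison therefore contributes at most $C\epsilon^2\mathbf 1_R(x_a)$. Discarding the positions proves the first claim.

For the second, halt both experiments just before $T_R$ would exceed $c'\epsilon^{-2}$. For a small constant $c'\le1$, the same chain rule and Pinsker's inequality bound their total variation distance by $1/8$. Consider the event that the learner finishes without being halted and outputs a body within $\epsilon$ of $\operatorname{supp}\mu$. It has probability at most $1/4$ in the second experiment, hence at most $3/8$ in the first. By correctness, the first experiment is halted with probability at least $3/8$. On that event, the full run has $Z_R\ge\min\{1,\epsilon^2T_R\}\ge c'$. ∎

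**Corners.** Let $Q_0=[0,1/n]^n$ and $b=6\sqrt{n+3}\,\epsilon$, and put
$$
K^{\rm c}=\{x\in Q_0:2x_1+x_2+\dots+x_n\ge b\}.
$$
Both bodies are fat, and the origin is at distance at least $6\epsilon$ from $K^{\rm c}$. The uniform law on $K^{\rm c}$ has divergence $\log(|Q_0|/|K^{\rm c}|)\le C\epsilon^n$ from the uniform law on $Q_0$.

Reveal each annotator's position at recruitment. At most $T$ annotators are recruited, so the chain rule gives $\frac14\log\frac1\delta\le C\epsilon^n\,\mathbb E_{K^{\rm c}}T$. This proves the first term and the last sentence of the theorem.

**Smooth boundary.** Use coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ with origin at the center of $Q_0$. Let $r_0=1/(4n)$ and $f(y)=\sqrt{r_0^2-\|y\|^2}$, so that $\nabla^2f\preceq-I$. Fix a smooth $\varphi:\mathbb R^{n-1}\to[0,1]$, supported in the unit ball, with $\varphi(0)=1$. For a large constant $A$, the bumps
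$$
\beta_i(y)=4\epsilon\,\varphi\Big(\frac{y-y_i}{A\sqrt\epsilon}\Big)
$$
satisfy $\|\nabla^2\beta_i\|\le1$. We can place $M\ge c\epsilon^{-(n-1)/2}$ of them with disjoint supports in $\{\|y\|\le r_0/2\}$. For $\omega\in\{0,1\}^M$, put $\beta_\omega=\sum_i\omega_i\beta_i$ and
$$
K_\omega=\{(y,t):\|y\|\le r_0,\ |t-\beta_\omega(y)|\le f(y)\}.
$$
These bodies are convex because $f\pm\beta_\omega$ are concave, and they are fat for small $\epsilon$. Give each its uniform law.

Suppose $\omega_i=1$ and $\omega'_i=0$. Then $K_{\omega'}$ lies below the tangent plane of $f$ at $y_i$. The point $(y_i,f(y_i)+4\epsilon)\in K_\omega$ lies above that plane, at distance
$$
4\epsilon f(y_i)/r_0\ge2\sqrt3\,\epsilon>2\epsilon.\tag{4}
$$
So the events $E_\omega=\{d_H(\hat K,K_\omega)\le\epsilon\}$ are disjoint.

Let $\omega^i$ be $\omega$ with bit $i$ flipped. The shear $(y,t)\mapsto(y,t\pm\beta_i(y))$ preserves volume and maps $K_\omega$ to $K_{\omega^i}$. Their laws thus form an $R_i$-pair, where $R_i$ is the column over $\operatorname{supp}\beta_i$. The columns are disjoint, so Lemma A.5 gives
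$$
\frac1M\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le\frac{C\epsilon^2}{M}\,\mathbb E_\omega T .
$$

For every $\omega$ we have $\sum_i\mathbb P_\omega(E_{\omega^i})\le\delta$. The average of $\mathbb P_{\omega^i}(E_\omega)$ over $(\omega,i)$ is therefore at most $\delta/M$. By (3) and Jensen's inequality, the average divergence is at least $\frac34\log(M/\delta)-\log2\ge\frac14\log(M/\delta)$. Hence
$$
\max_\omega\mathbb E_\omega T\ge cM\epsilon^{-2}\log\frac M\delta\ge c\,\epsilon^{-(n+3)/2}\log\frac1{\epsilon\delta}.\qquad∎
$$

### A.6 Proof of Theorem 6.3: Upper Bounds

Correctness and the summation over calls are as in A.4, so we only bound the cost of one call, with $\epsilon=2^{-J}$. For $r=1$, take $H=\ell_1=1$. Then (1) is $O(L\epsilon^{-n-2})$.

For $r\ge2$, put
$$
\alpha=\frac{e_r-n}2=\max\Big\{\frac1{S_r(n/2)},\ \frac1{S_r(1/2)}-\frac{n-1}4\Big\}.
$$
For class $k$, let $\phi=k/J$, so that $2^k=\epsilon^{-\phi}$. Define $\theta_0=0$ and
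$$
\theta_{t+1}=\alpha+\tfrac12\max\big\{\theta_t+\phi,\ \min\{n\theta_t,\ (n-1)\theta_t+1-\phi\}\big\}.\tag{5}
$$
The right side is increasing in $\theta_t$, and $\theta_1=\alpha+\phi/2>0$. So the sequence increases.

We show below that $\theta_r\ge1$. Granting this, let $H\le r$ be the first index with $\theta_H\ge1$. Use the schedule $s_j=\epsilon^{\min\{\theta_j,1\}}$, $\ell_j=r$. By (5),
$$
2^{-k}s_j^{-2}\nu_k(s_{j-1})\le2\epsilon^{-2\alpha}.
$$
Thus (1) is $O(J(J+L)\epsilon^{-e_r})$, as required.

It remains to prove $\theta_r\ge1$. The first entry of the maximum in (5) gives
$$
\theta_t\ge(\alpha+\phi/2)\,S_t(1/2),\tag{6}
$$
which settles $\phi\ge(n-1)/2$. Assume now that $\phi<(n-1)/2$. Put $\gamma_t=S_t(n/2)/S_r(n/2)$. Then $\gamma_1\le\alpha$, $\gamma_r=1$ and $\gamma_{t+1}\le\alpha+n\gamma_t/2$.

**Case $n=2$.** Drop the first entry of the maximum for $t\ge1$. This gives a sequence $\tilde\theta_t\le\theta_t$ that is concave in $\phi$, by induction. It suffices to check $\tilde\theta_r\ge1$ at the two endpoints.

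- At $\phi=0$, induction gives $\tilde\theta_t\ge\gamma_t$ for $t\le r$, because $\gamma_t\le1$.
- At $\phi=1/2$, we have $\tilde\theta_1=\alpha+1/4>1/2$. The recursion becomes $\tilde\theta_{t+1}=\alpha+1/4+\tilde\theta_t/2$, so $\tilde\theta_r=(\alpha+1/4)S_r(1/2)\ge1$.

**Case $n\ge3$, $\phi\le2/3$.** If $\theta_t\ge\gamma_t+\xi$ with $\xi\ge0$, then (5) gives
$$
\theta_{t+1}\ge\gamma_{t+1}+\xi-\tfrac12(\gamma_t+\phi-1)_+ .
$$
At $t=1$ the surplus $\xi$ is at least $\phi/2$. Since $\gamma_t\le(2/3)^{r-t}$, the total loss over $t<r$ is at most $\frac12[(\phi-\frac13)_++(\phi-\frac59)_+]\le\phi/2$. Hence $\theta_r\ge\gamma_r=1$.

**Case $n\ge3$, $\phi>2/3$.** For $t\ge1$ we have $\theta_t>1/3>1-\phi$, so
$$
\theta_{t+1}\ge\alpha+\tfrac{n-1}2\theta_t+\tfrac{1-\phi}2 .\tag{7}
$$
In particular, $\theta_2\ge\frac{n+1}2\alpha+\frac12+\frac{n-3}4\phi$.

- If $r=2$, then $\alpha\ge2/(n+2)$, and so $\theta_2\ge1$.
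- If $r\ge3$ and $n\ge4$, then (7) gives $\theta_3\ge\frac54-\frac\phi8$. This is at least $1$ when $\phi\le2$. When $\phi>2$, already $\theta_1\ge1$.
- If $r\ge3$ and $n=3$, put $z=2^{2-r}\le1/2$ and recall that $\phi<1$. By (6), $\theta_{r-2}\ge(2\alpha+\phi)(1-z)$. Two applications of (7) give $\theta_r\ge1+3\alpha-z$. By induction, $S_r(3/2)\le3\cdot2^{r-2}$ for $r\ge3$, so $3\alpha\ge z$. ∎

### A.7 Proof of Theorem 6.3: Lower Bounds

**One session.** Let $\mu$ be uniform on the body $K^{\rm c}$ of A.5, and let $R=K^{\rm c}\cap[0,b]^n$. Let $\Psi$ swap the first two coordinates on $R$ and fix all other points. The image of $\mu$ is uniform on
$$
\{x\in Q_0:x_1+2x_2+x_3+\dots+x_n\ge b\}.
$$
The point $(b/2,0,\dots,0)\in K^{\rm c}$ is at distance at least $3\epsilon$ from this body. So we have an $R$-pair, which we call the *corner pair*.

With one session, $T_a$ is fixed before annotator $a$ answers, and is therefore independent of $x_a$. Hence $\mathbb E T_R=\mu(R)\,\mathbb E T\le C\epsilon^n\mathbb E T$. Lemma A.5 and (3) give $\mathbb E T\ge c\epsilon^{-n-2}\log\frac1\delta$.

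**Several sessions.** We bound how quickly a learner can direct its questions to a thin region.

**Lemma A.6.** *Let $\mu$ be admissible and $1\le q\le n$. Suppose $R\subseteq K$ satisfies $|R\cap(y+s\mathbb B)|\le C\epsilon^qs^{n-q}$ for all $y$ and all $s>0$. With $\lambda=\log(1/\epsilon)$, every $r$-session learner satisfies*
$$
\mathbb E_\mu Z_R\le C\lambda^{q/2}\,\epsilon^{\,q+2/S_r(q/2)}\,\mathbb E_\mu T .
$$

*Proof.* Fix an annotator $a$. Let $\Lambda_m(x)$ be the likelihood of their first $m$ answers as a function of their position. The score $\nabla\log\Lambda_m(x_a)$ is a martingale in $m$ with bounded increments. Call the annotator *regular* if its norm is at most $A\sqrt{m\lambda}$ for all $m\le\min\{T_a,\epsilon^{-2}\}$.

For a large constant $A$, Azuma's inequality and a union bound show that a recruited annotator is irregular with conditional probability at most $\epsilon^{n+2}$. Irregular annotators thus contribute at most $\epsilon^{n+2}\mathbb E T$ to $\mathbb E Z_R$, which is within the claimed bound.

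Let $m_1,\dots,m_r$ be the annotator's session lengths, padded with zeros, and let $\bar m_t=1+m_1+\dots+m_t$. Let $F$ be the event that the annotator is regular and lies in $R$. Let $\mathcal H_t$ be the history at the start of their session $t$, including $m_t$. We claim that
$$
\mathbb P(F\mid\mathcal H_t)\le C\epsilon^q(\lambda\bar m_{t-1})^{q/2}.\tag{8}
$$
This is trivial if $\bar m_{t-1}>\epsilon^{-2}$. Otherwise put $s=(\lambda\bar m_{t-1})^{-1/2}\le1$, and let $\Lambda$ be the annotator's likelihood so far. The posterior of $x_a$ is proportional to $\Lambda\,d\mu$. On $F$, the position lies in
$$
G=\{x\in R:\|\nabla\log\Lambda(x)\|\le A/s\}.
$$
The Hessian of $\log\Lambda$ has norm at most $C\bar m_{t-1}\le Cs^{-2}$. So $\Lambda(x)\le C\Lambda(y)$ whenever $x\in G$ and $\|y-x\|\le s$. Also $\mu(x+s\mathbb B)\ge cs^n$ for $x\in K$, since this ball contains $x+\frac s2(K-x)$. By Fubini's theorem,
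$$
\int_G\Lambda\,d\mu\le Cs^{-n}\int_G\int_{x+s\mathbb B}\Lambda(y)\,d\mu(y)\,d\mu(x)\le C(\epsilon/s)^q\int\Lambda\,d\mu .
$$
This proves (8).

Put $W=\sum_tm_t\,\bar m_{t-1}^{-q/2}$. Multiplying (8) by $m_t\bar m_{t-1}^{-q/2}$, taking expectations and summing over $t$ gives
$$
\mathbb E[\mathbf 1_FW]\le C\epsilon^q\lambda^{q/2}\,\mathbb E T_a .
$$
A recruited annotator has $W\ge1$ and $\bar m_t\le\bar m_{t-1}+W\bar m_{t-1}^{q/2}$. By induction, $\bar m_t\le CW^{S_t(q/2)}$ for $t\le r$. Therefore
$$
\min\{1,\epsilon^2T_a\}\le(\epsilon^2T_a)^{1/S_r(q/2)}\le C\epsilon^{2/S_r(q/2)}\,W .
$$
Combine the last two displays and sum over $a$. ∎

For the corner pair, Lemma A.6 applies with $q=n$, and Lemma A.5 gives $\mathbb E Z_R\ge c$. Hence
$$
\mathsf T_r\ge c\lambda^{-n/2}\epsilon^{-n-2/S_r(n/2)}.
$$

For the other exponent, let $\mu$ be uniform on the ball $\{|t|\le f(y)\}$ of A.5, and take the same $M$ bumps. Put $A'=4/(\kappa-1)$ and
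$$
R_i=\{(y,t):y\in\operatorname{supp}\beta_i,\ f(y)-A'\epsilon\le t\le f(y)\}.
$$
Let $\Psi_i$ stretch each vertical segment of $R_i$ affinely, fixing its lower end and raising its upper end by $\beta_i(y)$. Let it fix all other points.

The image of $\mu$ has the fat convex support $\{-f\le t\le f+\beta_i\}$. The stretch lowers the density by a factor of at most $1+4/A'=\kappa$, and it raises the volume of the support by a factor $1+O(\epsilon)$. So (A2) holds for small $\epsilon$, and by (4) we have an $R_i$-pair.

The sets $R_i$ are disjoint, so their union $R$ has $\mathbb E Z_R\ge cM$ by Lemma A.5. The vertical sections of $R$ have length at most $A'\epsilon$, so Lemma A.6 applies with $q=1$. It gives
$$
\mathsf T_r\ge c\lambda^{-1/2}M\epsilon^{-1-2/S_r(1/2)}\ge c\lambda^{-1/2}\epsilon^{-d/2-2/S_r(1/2)}.
$$
Together, the two bounds prove the theorem. ∎

## B Limitations

**Fixed dimension.** The rates are sharp in $\epsilon$ and $\delta$ for fixed model parameters. We have not optimized the constants, which grow rapidly with $d$.

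**Known returns and temperature.** The vector returns and the common inverse temperature are given. Only the population of weights is learned.

**Full-dimensional populations.** The cone must be fat and the density bounded above and below. Finitely many annotator types, or densities that vanish at the boundary, are not covered.

**Independent repetitions.** Answers are conditionally independent given an annotator's weights. The few annotators who pass the screening answer on the order of $\epsilon^{-2}$ questions each.
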